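\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{An efficient curing policy for epidemics on graphs with hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dynamic curing of an SIS epidemic on a connected graph with $n$ nodes, CutWidth $W$ and degrees at most $\Delta\le n$. The known guarantees of expected extinction time $O(n/r)$ require a curing budget $r$ of order $W+\Delta\log n$. With $h=\log n/\log\Delta$, we give a policy for which a budget of
$(1+\eps)W+O_\eps(\Delta\min\{h^22^h,\log n\})$
suffices. In particular, if $W\ge n^\gamma$ for a fixed $\gamma>0$, then a budget of $O_\gamma(W)$ suffices, whatever the degrees. We also prove lower bounds that apply to all policies. When $\Delta$ and $h$ are large and $h/\log_2\log_2 n$ is bounded away from $1$, the term that must be added to $O(W)$ has worst-case order exactly $\Delta\min\{2^h,\log n\}$.
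\end{abstract}

\section{Introduction}

An epidemic on a network can be eliminated with scarce resources if they are moved as the epidemic evolves. Nodes of high degree, or hubs, make this harder, because a few reinfected hubs can generate infections faster than the controller removes them. This paper asks how much additional budget the hubs really cost.

We use the controlled SIS model of Drakopoulos, Ozdaglar and Tsitsiklis \cite{DOT14}, in which a total curing rate $r$ is distributed over the $n$ nodes at each time. Let $W$ be the CutWidth of the graph and let $\Delta$ bound its degrees. The main theorem of \cite{DOT14} shows that the CURE policy has expected extinction time $O(n/r)$ if $r\ge4W$ and $r\ge16\Delta\log n$.\footnote{Throughout, $\log$ has base $2$ and $\ln$ is the natural logarithm. A subscript on a constant, or on $O(\cdot)$, lists the parameters on which it may depend.} This time is optimal up to a constant factor when all nodes are initially infected.

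The best budget condition that we know of is due to Scaman, Kalogeratos and Vayatis \cite[Theorem 1]{SKV14}; see also \cite{SKV16}. In the present model it reads
\[
r>\big(\sqrt W+\sqrt{\Delta(1+\ln n)}\big)^2 .
\]
The leading constant is now $1$, but the term $\Delta\log n$ remains, and they suggest that it is an artifact of the proof. A degree can be as large as $2W$, so both results may ask for a budget of order $W\log n$.

Our main result, Theorem \ref{thm:main}, replaces $\log n$ by a parameter that measures how deeply the hubs are nested. Write
\[
h=\frac{\log n}{\log\Delta}.
\]
Together with a lower bound (Theorem \ref{thm:lower}), the main result has the following consequences.
\begin{itemize}
\item[(i)] For fixed $\eps\in(0,1]$, a budget of $(1+\eps)W+O_\eps(\Delta\min\{h^22^h,\log n\})$ gives expected extinction time $O_\eps(n/r)$ from every initial state.
\item[(ii)] If $W\ge n^\gamma$ for a fixed $\gamma>0$, a budget of $(1+\eps)W+O_{\eps,\gamma}(\Delta)$ suffices. This is $O_{\eps,\gamma}(W)$, a saving of up to a factor $\log n$.
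\item[(iii)] Suppose that $\Delta$ and $h$ are large and that $h/\log\log n$ is bounded away from $1$. Then a budget of $O(W+\Delta\min\{2^h,\log n\})$ suffices. In the worst case the order of the second term cannot be lowered, whatever constant multiplies $W$.
\item[(iv)] Let $\log^2n\le w\le n$. A budget of $O(w)$ suffices for all $n$-node graphs of CutWidth at most $w$ if and only if $w=n^{\Omega(1)}$.
\end{itemize}
For graphs of bounded degree, our upper bound does not improve on the earlier ones.

Our policy keeps the attempts, segments and restarts of CURE, and it sweeps the graph in a fixed order, as in \cite{SKV14}. The difference lies in the treatment of reinfections. CURE treats them in arbitrary order and restarts before their total degree can exceed the budget. We sort the nodes into layers, treat the innermost layer first, and continue through bursts in which the infection rate is far above the budget. A nested quadratic potential function shows that these bursts are affordable.

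Among related results, Borgs et al.\ \cite{BCGS} analyze static curing rates proportional to the degrees. Yi et al.\ \cite{Yi} give a polynomial-time version of CURE, which also requires $r=\Omega(\Delta\log n)$. The lower bound of \cite{DOT17} concerns bounded degree graphs of linear CutWidth and budgets below a small multiple of $W$. Hoffmann and Caramanis \cite{HC} show that much more than the CutWidth can be needed when the state is not observed. Our lower bound covers budgets above the CutWidth and holds under full observation.

Section \ref{s:model} states the model, and Section \ref{s:graph} introduces layerings. Section \ref{s:policy} describes and analyzes the policy. Section \ref{s:cor} derives (i)--(iv), and Section \ref{s:concl} lists open questions. Two proofs are deferred to the appendices.

\section{The Model}\label{s:model}

Let $G=(V,E)$ be a simple, connected, undirected graph with $n\ge2$ nodes. Let $\Delta$ be an integer upper bound on the degrees, with $2\le\Delta\le n$. Thus $h\ge1$.

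The set of infected nodes at time $t$ is denoted by $I_t$. A healthy node becomes infected at a rate equal to its number of infected neighbors. An infected node $v$ recovers at rate $\rho_v(t)$. A \emph{policy} with \emph{budget} $r$ chooses the rates $\rho_v(t)\ge0$ as a function of the history, subject to
\[
\sum_{v\in V}\rho_v(t)\le r .
\]
The \emph{extinction time} is $\tau=\min\{t:I_t=\emptyset\}$. The expected number of recoveries is at most $r\,\E[\tau]$. In particular, $\E[\tau]\ge n/r$ under every policy when $I_0=V$.

\section{Graph theoretic preliminaries}\label{s:graph}

The policy uses two structures. An ordering directs the sweep, and a layering ranks the reinfected nodes.

\subsection{CutWidth}

Following \cite{DOT14}, we call a subset of $V$ a \emph{bag}. The \emph{cut} of a bag is the number of edges with exactly one endpoint in it.

\begin{definition}
The \emph{width} of an ordering $v_1,\dots,v_n$ of $V$ is the largest cut among the bags $P_i=\{v_1,\dots,v_i\}$, $0\le i\le n$. The \emph{CutWidth} $W$ is the smallest width of an ordering.
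\end{definition}

We fix an ordering of width $W$. Every edge at $v_i$ is counted in the cut of $P_{i-1}$ or of $P_i$, so all degrees are at most $2W$.

\subsection{Layerings and CutWidth}

\begin{definition}
Let $H\ge1$ be an integer and let $0<\theta\le\Delta$. An \emph{$(H,\theta)$-layering} is a partition of $V$ into layers $1,\dots,H$, possibly empty, such that each node in layer $j$ has at most $\theta$ neighbors in layers $1,\dots,j$. Its \emph{cost} is
\begin{equation}\label{eq:cost}
\Lambda=q+\frac{\ln n}{(1+\Delta/\theta)^{1/q}-1},\qquad\text{where } q=2^{H-1}.
\end{equation}
\end{definition}

Such partitions are the $H$-partitions used in distributed computing by Barenboim and Elkin \cite{BE}. The \emph{trivial} layering has $H=1$, $\theta=\Delta$ and cost $1+\ln n$.

Kloeckner \cite{Kl} showed that repeatedly deleting nodes of degree $O(\sqrt W)$ exhausts the graph. The next lemma bounds the number of rounds that this takes when the threshold is somewhat higher. It is proved in Appendix \ref{a:layer} by a related counting argument.

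\begin{lemma}\label{l:layer}
For every $H\ge1$ there is an $(H,\theta)$-layering with $\theta=\min\{\Delta,(12\,W n^{1/H})^{1/2}\}$.
\end{lemma}

\section{The layered policy}\label{s:policy}

Fix $\eps\in(0,1]$ and an $(H,\theta)$-layering of cost $\Lambda$. Define
\begin{equation}\label{eq:par}
b=\frac{8\Lambda}{\eps},\qquad K=\frac{b\Delta}{\theta},\qquad
r_0=e^{\eps}\Big(W+\frac{12\Delta\Lambda}{\eps}\Big).
\end{equation}
Note that $K\ge8$. We assume throughout this section that $r>r_0$.

\subsection{Description of the policy}

\noindent\textbf{Attempts.} The policy makes attempts until the epidemic is extinct. An attempt runs segments $1,\dots,n$ in this order. If a segment fails, a new attempt begins at once from the current state. There is no waiting period.

\medskip\noindent\textbf{Segments.} During segment $i$, let $D_t=I_t\cap P_i$. The whole budget goes to a node of $D_t$ whose layer has the smallest index. The segment \emph{succeeds} as soon as $D_t=\emptyset$, possibly immediately. It \emph{fails} as soon as $|D_t|\ge K$.

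\medskip
When segment $i$ begins, all nodes of $P_{i-1}$ are healthy, so $|D_t|\le1$. When segment $n$ succeeds, the epidemic is extinct.

\subsection{Performance analysis --- Outline}

We view $D_t$ as a priority queue served at rate $r$. Infections that come from outside $P_i$, or from a node in the same or a later layer, arrive at total rate at most $W+\theta K$. The budget covers this rate. The difficulty lies in the infections that pass from a layer to a later one.

The following heuristic explains our choice of potential. A backlog of $k$ nodes takes time about $k/r$ to clear, and meanwhile it infects up to about $\Delta k^2/r$ nodes in later layers. Measured in units of $r/\Delta$, the backlog can therefore be squared from one layer to the next. We build this squaring into a polynomial of degree $q$. The polynomial controls the length of a segment, and a stretched exponential of it controls the probability of failure.

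\subsection{Segment analysis}

Consider segment $i$. Let $x_j$ be the number of nodes of $D_t$ in layers $1,\dots,j$. Put $x_0=0$ and $x=(x_1,\dots,x_H)$, and let $\one=(1,\dots,1)$. Then $x_1\le\dots\le x_H=|D_t|$.

\begin{lemma}\label{l:rates}
While the segment lasts:
\begin{itemize}
\item[a)] Recoveries occur at rate $r$. Each one changes $x$ to $x^-$, where $x_j^-=\max\{x_j-1,0\}$.
\item[b)] Each infection adds a vector in $\{0,1\}^H$ to $x$. The infections that increase $x_j$ have total rate at most $W+\Delta b+\Delta x_{j-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
The treated node lies in the first layer that meets $D_t$, so it is counted in exactly the positive coordinates of $x$. This gives (a).

An infection that increases $x_j$ travels from an infected node $v$ to a node of $P_i$ in layers $1,\dots,j$. At most $W$ such edges have $v\notin P_i$. At most $\theta|D_t|\le\theta K=\Delta b$ of them have $v\in D_t$ in layer $j$ or later. At most $\Delta x_{j-1}$ of them have $v\in D_t$ in an earlier layer.
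\end{proof}

For $x\in[0,\infty)^H$ define
\[
u_0=0,\qquad u_j=\frac{x_j}{b}+u_{j-1}^2\quad(1\le j\le H).
\]
Our two potentials are
\[
\Phi_1=b\,u_H,\qquad \Phi_2=\exp\Big(\Lambda\big[(1+u_H)^{1/q}-1\big]\Big)-1 .
\]
Both are nonnegative and vanish at $x=0$. For a function $f$ of $x$, we write $\partial_jf$ for its partial derivatives and $f'=\sum_j\partial_jf$ for its derivative in the direction $\one$.

\begin{lemma}\label{l:pot}
Let $\Phi$ be either $\Phi_1$ or $\Phi_2$.
\begin{itemize}
\item[a)] Each $\partial_j\Phi$ is nonnegative and nondecreasing in every coordinate. Moreover, $\partial_j\Phi=2u_j\,\partial_{j+1}\Phi$ for $j<H$.
\item[b)] If $0\le x_1\le\dots\le x_H$, then $\Phi'(x+2\cdot\one)\le e^{\eps}\,\Phi'(x)$.
\item[c)] We have $\Phi_1'\ge1$, $\Phi_1(\one)\le e^{\eps/4}$ and $\Phi_2(\one)\le e^{\eps/4}-1$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Write $\Phi=F(u_H)$ and $\dot F=dF/du>0$. For $\Phi_1$, the function $\dot F$ is constant. For $\Phi_2$,
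\begin{equation}\label{eq:F}
\frac{d}{du}\ln\dot F(u)=\frac{\Lambda}{q}(1+u)^{1/q-1}-\frac{1-1/q}{1+u},
\end{equation}
which is nonnegative because $\Lambda\ge q$. So $\dot F$ is nondecreasing in both cases. The claims now follow from
\[
\partial_j\Phi=\frac{\dot F(u_H)}{b}\prod_{l=j}^{H-1}2u_l ,
\]
since each $u_l$ is a polynomial with nonnegative coefficients.

b) Put $T_j=b\,u_j'$, so that $T_0=0$ and $T_j=1+2u_{j-1}T_{j-1}$. When $0\le x_1\le\dots\le x_H$, induction gives $u_{j-1}\le u_j$ and $T_{j-1}\le T_j$. Let $\bar u_j=\max\{1,u_j\}$. We claim that, for $j\ge1$,
\begin{equation}\label{eq:T}
T_j\le(2^j-1)\,\bar u_j^{\,1-2^{1-j}},\qquad
T_j\le1+(2^j-2)u_j,\qquad
b\,T_j'\le(2^j-2)T_j .
\end{equation}
All three inequalities hold for $j=1$, where $T_1=1$. Let $j\ge2$ and assume them for $j-1$. Since $\bar u_{j-1}^2\le\bar u_j$,
\[
T_j\le1+(2^j-2)\,\bar u_{j-1}^{\,2-2^{2-j}}\le(2^j-1)\,\bar u_j^{\,1-2^{1-j}} .
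\]
Since $u_{j-1}$ and $u_{j-1}^2$ are both at most $u_j$,
\[
T_j\le1+2u_{j-1}+(2^j-4)u_{j-1}^2\le1+(2^j-2)u_j .
\]
Finally, the second and third inequalities for $j-1$ give
\[
b\,T_j'=2T_{j-1}^2+2u_{j-1}\,b\,T_{j-1}'
\le2T_{j-1}+2(2^{j-1}-2)\cdot2u_{j-1}T_{j-1}\le(2^j-2)T_j .
\]
This proves \eqref{eq:T}. Taking $j=H$ and using $2^H=2q$, we obtain
\begin{equation}\label{eq:lip}
\big((1+u_H)^{1/q}\big)'\le\frac2b,\qquad(\ln T_H)'\le\frac{2q}{b}\le\frac\eps4 .
\end{equation}
By \eqref{eq:F} and the first bound in \eqref{eq:lip}, $(\ln\dot F(u_H))'\le2\Lambda/b=\eps/4$. Since $\Phi'=\dot F(u_H)T_H/b$, it follows that $(\ln\Phi')'\le\eps/2$. Adding a multiple of $\one$ preserves the order of the coordinates, so we may integrate from $x$ to $x+2\cdot\one$.

c) We have $\Phi_1'=T_H\ge1$ and $T_H(0)=1$. The other two claims follow by integrating \eqref{eq:lip} from $0$ to $\one$.
\end{proof}

\begin{lemma}\label{l:seg}
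Conditionally on the history up to the start of a segment:
\begin{itemize}
\item[a)] The expected length of the segment is at most $e^{\eps/4}/(r-r_0)$.
\item[b)] The segment fails with probability at most $(e^{\eps/4}-1)/n$.
\end{itemize}
\end{lemma}

\begin{proof}
We bound the drift of $\Phi\in\{\Phi_1,\Phi_2\}$ at a state with $1\le x_H<K$. By Lemmas \ref{l:rates}(b) and \ref{l:pot}(a), infections contribute at most
\[
\sum_{j=1}^H(W+\Delta b+\Delta x_{j-1})\,\partial_j\Phi(x+\one).
\]
For $j\ge2$ we have $x_{j-1}\le b\,u_{j-1}(x+\one)$, and so Lemma \ref{l:pot}(a) gives
\[
x_{j-1}\,\partial_j\Phi(x+\one)\le\frac b2\,\partial_{j-1}\Phi(x+\one).
\]
Also $x+\one\le x^-+2\cdot\one$. By Lemma \ref{l:pot}(a) and (b), the contribution of infections is therefore at most
\[
\Big(W+\frac32\Delta b\Big)\Phi'(x+\one)\le e^\eps\Big(W+\frac32\Delta b\Big)\Phi'(x^-)=r_0\,\Phi'(x^-).
\]

A recovery lowers $\Phi$ by at least $\sum_{j:\,x_j>0}\partial_j\Phi(x^-)$. If $x_j=0$, then $j<H$ and $u_j(x^-)=0$, so $\partial_j\Phi(x^-)=0$. The sum is thus equal to $\Phi'(x^-)$. Altogether, the drift of $\Phi$ is at most
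\[
-(r-r_0)\,\Phi'(x^-).
\]

a) The drift of $\Phi_1$ is at most $-(r-r_0)$, and the segment starts with $x\le\one$. The state space is finite, so optional stopping bounds the expected length by $\Phi_1(\one)/(r-r_0)$. Now apply Lemma \ref{l:pot}(c).

b) Up to the end of the segment, $\Phi_2$ is a nonnegative supermartingale with initial value at most $e^{\eps/4}-1$. At a failure, $u_H\ge K/b=\Delta/\theta$. Put $\xi=(1+\Delta/\theta)^{1/q}-1$. By \eqref{eq:cost},
\[
\Lambda\xi=q\xi+\ln n\ge\ln(1+\Delta/\theta)+\ln n\ge\ln(2n).
\]
Hence $\Phi_2\ge2n-1\ge n$ at a failure, and the bound follows by optional stopping.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $G$ has a layering of cost $\Lambda$. Let $\eps\in(0,1]$ and
\[
r>r_0=e^\eps\Big(W+\frac{12\Delta\Lambda}{\eps}\Big).
\]
Then, from every initial bag, the layered policy satisfies
\[
\E[\tau]\le\frac{(1+\eps)\,n}{r-r_0}.
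\]
\end{theorem}

\begin{proof}
An attempt has at most $n$ segments. By Lemma \ref{l:seg}, whatever the past, its expected length is at most $ne^{\eps/4}/(r-r_0)$ and it fails with probability at most $e^{\eps/4}-1$. Summing a geometric series gives
\[
\E[\tau]\le\frac{e^{\eps/4}}{2-e^{\eps/4}}\cdot\frac{n}{r-r_0}.
\]
The first factor equals $1/(2e^{-\eps/4}-1)\le1/(1-\eps/2)\le1+\eps$.
\end{proof}

\section{Corollaries and near-optimality of the layered policy}\label{s:cor}

With the trivial layering, Theorem \ref{thm:main} recovers the budget $O(W+\Delta\log n)$ of \cite{DOT14,SKV14}. Lemma \ref{l:layer} provides cheaper layerings when $\Delta$ is large. Define
\[
\Psi=\min\Big\{\log n,\ 2^h+\frac{\ln n}{e^y-1}\Big\},\qquad\text{where } y=\frac{\ln n}{16h^22^h}.
\]
Since $e^y-1\ge y$, we always have
\begin{equation}\label{eq:psi}
1\le\Psi\le\min\{17h^22^h,\ \log n\}.
\end{equation}
If $h\le(1-\delta)\log\log n$ for a fixed $\delta>0$, then $y\ge(\log n)^{\delta-o(1)}$ and $\ln n/(e^y-1)\to0$. Therefore
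\begin{equation}\label{eq:psi2}
\Psi=O_\delta\big(\min\{2^h,\log n\}\big)\qquad\text{whenever }\ |h-\log\log n|\ge\delta\log\log n .
\end{equation}

\begin{corollary}\label{c:upper}
Let $\eps,\gamma\in(0,1]$. There are constants $C_\eps$ and $C_{\eps,\gamma}$ such that the following hold for every graph and every initial bag, under the layered policy with suitable parameters.
\begin{itemize}
\item[a)] If $r\ge(1+\eps)W+C_\eps\Delta\Psi$, then $\E[\tau]\le5n/(\eps r)$.
\item[b)] If $W\ge n^\gamma$ and $r\ge(1+\eps)W+C_{\eps,\gamma}\Delta$, then $\E[\tau]\le10n/(\eps r)$.
\item[c)] If $W\ge n^\gamma$ and $r\ge2(1+C_{1,\gamma})W$, then $\E[\tau]\le10n/r$.
\end{itemize}
\end{corollary}

\begin{proof}
a) We first find a layering such that
\begin{equation}\label{eq:goal}
\Delta\Lambda\le\eps^2W/384+O_\eps(\Delta\Psi).
\end{equation}
The trivial layering has $\Lambda\le2\log n$. It satisfies \eqref{eq:goal} if $n$ is bounded in terms of $\eps$, so assume that $n$ is large. It also satisfies \eqref{eq:goal} if $2^h\ge\log n$ or $W\ge\Delta\log^2n$.

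In the remaining case, $h<\log\log n$ and $W<\Delta\log^2n$. Apply Lemma \ref{l:layer} with $H=\lceil h\rceil+1\le3h$. Since $n^{1/H}=\Delta^{h/H}\le\Delta^{1-1/H}$, we get
\[
\frac\Delta\theta\ge\frac{\Delta^{1/(2H)}}{4\log n}\ge\frac{n^{1/(6h^2)}}{4\log n}\ge n^{1/(8h^2)} .
\]
As $q\le2^{h+1}$, this gives $(1+\Delta/\theta)^{1/q}\ge e^y$. The cheaper of this layering and the trivial one therefore has $\Lambda\le2\Psi$, which proves \eqref{eq:goal}.

Now use Theorem \ref{thm:main} with $\eps/4$ in place of $\eps$. Since $e^{\eps/4}\le1+\eps/3$,
\[
r_0\le(1+\eps/3)W+64\Delta\Lambda/\eps\le(1+\eps/2)W+O_\eps(\Delta\Psi).
\]
For large enough $C_\eps$ this is at most $(1-\eps/4)r$, and the bound follows.

b) Apply (a) with $\eps/2$ and with the degree bound $\max\{\Delta,\lceil n^{\gamma/2}\rceil\}\le\Delta+\sqrt W$. For this bound $h\le2/\gamma$, so $\Psi=O_\gamma(1)$ by \eqref{eq:psi}. The resulting term $O_{\eps,\gamma}(\sqrt W)$ is at most $\eps W/2+O_{\eps,\gamma}(1)$.

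c) Apply (b) with $\eps=1$ and $\Delta=\min\{2W,n\}$.
\end{proof}

For an example, take a $k\times k$ grid and add to each row a hub adjacent to the whole row. The CutWidth and the maximum degree are both of order $\sqrt n$. The conditions of \cite{DOT14,SKV14} ask for a budget of order $\sqrt n\log n$, whereas $O(\sqrt n)$ suffices by part (c).

Theorem \ref{thm:main} also helps when the hubs are smaller. If the nodes of degree above $\theta$ are pairwise nonadjacent, they form the first layer of a $(2,\theta)$-layering. A budget of $O(W+\Delta+\sqrt{\Delta\theta}\,\log n)$ then suffices.

We next show that the factors $2^h$ and $\log n$ are inherent in the problem. For $\Delta\ge4$, put $h_*=\log\log\Delta$ and
\[
m=\begin{cases}2^h,&h\le h_*,\\(1+h-h_*)\log\Delta,&h>h_*.\end{cases}
\]
When $h>h_*$ we have $h/h_*\le1+h-h_*\le h$. Checking the two cases then gives
\begin{equation}\label{eq:m}
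2^{\min\{h,h_*\}}\le m\le\min\{2^{h+1},\log n\},\qquad m\log m\ge\min\{2^h,\log n\}.
\end{equation}
We call a budget \emph{insufficient} for a graph if every policy with that budget has $\E[\tau]\ge e^{\sqrt n}$ when $I_0=V$. Every smaller budget is then insufficient as well.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{itemize}
\item[a)] Let $\max\{4,\log n\}\le\Delta\le n$, and let $1\le s\le a$ be integers with $a\log(25a/s)\le2^{-12}m$. There is a connected graph with $n$ nodes, degrees at most $\Delta$ and $W\le(s+\log m)\Delta$ for which the budget $a\Delta/4$ is insufficient. If $s=1$, the graph is a tree.
\item[b)] There are absolute constants $c_0>0$ and $n_0$ with the following property. If $n\ge n_0$ and $2^{14}\le\Delta\le\log n$, there is a tree with $n$ nodes, degrees at most $\Delta$ and $W\le h\Delta$ for which the budget $c_0\Delta\log n$ is insufficient.
\end{itemize}
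\end{theorem}

The proof is in Appendix \ref{a:lower}. It shows that, on these graphs, no policy can prevent the squaring of the backlog. Part (a) of the next corollary matches Corollary \ref{c:upper}(a) and \eqref{eq:psi2} up to constant factors.

\begin{corollary}\label{c:lower}
\leavevmode
\begin{itemize}
\item[a)] For every integer $B\ge1$ and every $\delta\in(0,1)$ there are $c,C>0$ with the following property. If $\Delta\ge C$, $h\ge C$ and $|h-\log\log n|\ge\delta\log\log n$, then the budget
\[
BW+c\,\Delta\min\{2^h,\log n\}
\]
is insufficient for some connected graph with $n$ nodes and degrees at most $\Delta$, where $W$ is the CutWidth of that graph.
\item[b)] Let $r^*(n,w)$ be the infimum of the budgets $r\ge1$ for which every connected $n$-node graph with $W\le w$ has a policy with $\E[\tau]\le5n/r$ from all initial bags. Let $n\ge16$, $\log^2n\le w\le n$ and $\mu=\min\{n^{1/\log w},\log n\}$. Then $r^*(n,w)=O(w\mu\log^2\mu)$. If $\mu$ exceeds an absolute constant, then also $r^*(n,w)=\Omega(w\mu/\log^3\mu)$.
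\end{itemize}
\end{corollary}

\begin{proof}
a) Taking $C$ large makes $n$ large. If $h\le(1-\delta)\log\log n$, then $h_*=\log\log n-\log h\ge h$, so $m=2^h$. If $h\ge(1+\delta)\log\log n$, then $h\ge(1+\delta)h_*$, so $m\ge(\delta/2)\log n$. In both cases $m$ is large and $m\ge(\delta/2)\min\{2^h,\log n\}$.

If $\Delta\ge\log n$, use Theorem \ref{thm:lower}(a) with $s=\lfloor2^{-16}m/(B\log(400B))\rfloor$ and $a=16Bs$. For large $m$ we have $s\ge\log m$. Hence $W\le2s\Delta$ and $a\Delta/4\ge BW+s\Delta$, as required.

If $\Delta<\log n$, use Theorem \ref{thm:lower}(b). For large $C$ we have $BW\le B\Delta\log n/\log\Delta\le(c_0/2)\Delta\log n$, which proves the claim.

b) For the upper bound, use Corollary \ref{c:upper}(a) with $\eps=1$ and $\Delta=\min\{2w,n\}$. By \eqref{eq:psi}, $\Psi\le17\mu\log^2\mu$.

For the lower bound, take $\Delta=\lfloor w/(4\log\mu)\rfloor$. Since $\sqrt w\ge\log n\ge\mu$ and $\mu$ is large, we have $\log n\le\sqrt w\le\Delta\le w$. Then \eqref{eq:m} gives $m\le2\mu^2$ and $m\log m\ge\mu$. Use Theorem \ref{thm:lower}(a) with $s=1$ and $a=\lfloor2^{-13}m/\log m\rfloor$. The resulting tree has $W\le(2+2\log\mu)\Delta\le w$, and $a\Delta/4=\Omega(w\mu/\log^3\mu)$.
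\end{proof}

As $n\to\infty$, the quantity $\mu$ stays bounded exactly when $w=n^{\Omega(1)}$. Part (b) thus gives statement (iv) of the introduction.

\section{Conclusions}\label{s:concl}

Treating reinfections by layer removes the factor $\log n$ from the budget on every graph whose CutWidth is at least a fixed power of $n$. For large $\Delta$ and $h$, the worst-case cost of hubs is of order $\Delta\min\{2^h,\log n\}$, provided that $h/\log\log n$ is bounded away from $1$.

Several questions remain. When $h$ is close to $\log\log n$, our bounds on the additive term differ by a factor of up to $O(\log\log n)$. Our lower bounds concern particular graphs, and we do not know which parameter determines the cost of hubs on each individual graph. Finally, the layerings of Lemma \ref{l:layer} can be computed in polynomial time, and Theorem \ref{thm:main} holds for any ordering if $W$ is replaced by its width. Finding an ordering of small width is therefore the only hard computational step.

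\appendix

\section{Proof of Lemma \ref{l:layer}}\label{a:layer}

If $\theta=\Delta$, any partition will do. So let $\theta^2=12Wn^{1/H}$. For a bag $A$, let $A^+$ be the set of nodes of $A$ that have more than $\theta$ neighbors in $A$. We claim that
\begin{equation}\label{eq:shrink}
|A^+|<n^{-1/H}|A|\qquad\text{whenever }A\ne\emptyset .
\end{equation}

We may assume that $A^+\ne\emptyset$. Then $\theta<2W$, so $\alpha=\lceil4W/\theta\rceil\le6W/\theta$. Split the optimal ordering into $\lceil|A^+|/\alpha\rceil$ intervals, each containing at most $\alpha$ nodes of $A^+$.

There are more than $\theta|A^+|$ ordered pairs of adjacent nodes in $A^+\times A$. At most $\alpha|A|$ of these pairs lie within one interval. Every other pair crosses one of at most $|A^+|/\alpha$ boundaries between intervals, and each boundary is crossed by at most $2W$ ordered pairs. Hence
\[
\theta|A^+|<\alpha|A|+\frac{2W|A^+|}{\alpha}\le\frac{6W}{\theta}|A|+\frac\theta2|A^+| .
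\]
So $|A^+|<12W|A|/\theta^2$, which is \eqref{eq:shrink}.

Now set $A_H=V$ and $A_{j-1}=A_j^+$. By \eqref{eq:shrink}, $|A_0|<1$, so $A_0$ is empty. The sets $A_j\setminus A_{j-1}$, for $1\le j\le H$, form the required layering. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{a:lower}

\subsection{The graphs}

In both parts of the theorem we will have $\Delta\ge2^{14}$. Put $d=4\lfloor\Delta/8\rfloor$, so that
\[
\Delta^{6/7}\le\Delta/4\le d\le\Delta/2 .
\]
Given integers $1\le s\le d$ and $2\le g\le L$, we build a \emph{core} with levels $0,\dots,L$. Level $0$ consists of $s$ \emph{roots}. Level $1$ consists of $d$ nodes, each adjacent to every root. For $1\le j<L$, each node of level $j$ has $d_j$ children of its own, where $d_j=d$ for $j<g$ and $d_j=8$ for $j\ge g$. The number $\nu$ of core nodes satisfies
\[
d^g8^{L-g}\le\nu\le2d^g8^{L-g}.
\]

List the roots first and the other core nodes in depth-first order. Attach a path of $n-\nu$ nodes to the last leaf, and list it last. All degrees are at most $\Delta$. If a prefix ends in the core, every edge leaving it starts at a root, at the last node of the prefix, or at an ancestor of that node. Therefore
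\begin{equation}\label{eq:W}
W\le(s+g-1)d+8(L-g).
\end{equation}

We take the budget to be $r=ad$ for an integer $a\ge1$, so that $r\ge a\Delta/4$. From now on, infections and recoveries are counted only in the core, and $N$ denotes the number of infected core nodes. A core edge is \emph{active} if exactly one of its endpoints is infected. A state is \emph{balanced} if $\nu/4\le N\le3\nu/4$, and \emph{quiet} if fewer than $2r$ edges are active.

We use only lower bounds on infection rates, so infections coming from the attached path do no harm. We also use the following fact, which holds under every policy: an event of rate at least $\kappa$ precedes the next recovery with probability at least $\kappa/(\kappa+r)$.

\subsection{Two lemmas}

The first lemma shows that rare but large gains are enough to delay extinction. Gains and losses of $N$ are measured from its starting value.

\begin{lemma}\label{l:barrier}
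Let $M\ge4$ be an integer. Suppose that from every balanced quiet state, and under every policy, $N$ gains $M$ before it loses $1$ with probability at least $4/M$. Then every policy has $\E[\tau]\ge e^{\nu/(4M)}/r$ when $I_0=V$.
\end{lemma}

\begin{proof}
Assume that $\E[\tau]<\infty$. We define a \emph{move} from a balanced state. If the state is quiet, the move lasts until $N$ gains $M$ or loses $1$. Otherwise it lasts until the next change of $N$, which is an increase with probability at least $2/3$. In either case the move does not increase the expectation of $e^{-N/M}$, because
\[
e^{1/M}-\frac4M\big(e^{1/M}-e^{-1}\big)\le1+\frac2M-\frac4M(1-e^{-1})\le1
\quad\text{and}\quad
\frac23e^{-1/M}+\frac13e^{1/M}\le1 .
\]

A \emph{trial} starts when $N$ drops to $\lceil\nu/2\rceil$. It consists of successive moves, until one of them ends in an unbalanced state. By optional stopping, a trial ends with $N<\nu/4$ with conditional probability at most $e^{-\nu/(4M)}$. If it ends with $N>3\nu/4$, we wait for the next trial.

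We have $N\ge\nu/4-1>0$ during a trial, so extinction requires a trial that ends with $N<\nu/4$. The expected number of trials is therefore at least $e^{\nu/(4M)}$. Each trial starts with a recovery, and the expected number of recoveries is at most $r\,\E[\tau]$.
\end{proof}

The second lemma produces such gains. Put $z=128a$. Given a level $j_0$ with $1\le j_0<g$, define
\begin{equation}\label{eq:k}
k_{j_0}=2z,\qquad k_{j+1}=k_j\cdot\min\Big\{\frac{d_j}{4},\ \frac{d_jk_j}{128r}\Big\}\quad(j_0\le j<L).
\end{equation}
For $j<g$ the ratio $k_{j+1}/k_j$ equals $\min\{d/4,k_j/z\}$, which is an integer and is at least $2$. If $k_g\ge zd/4$, the ratio equals $2$ for all $j\ge g$.

\begin{lemma}\label{l:cascade}
Assume that $L=g$ or $k_g\ge zd/4$. Start from a quiet state and let $U$ be its set of healthy core nodes. Let $Y_j$ be the current number of infected nodes of $U$ in level $j$. If $Y_{j_0}$ reaches $2z$ before the first recovery, then, under every policy, $N$ gains $k_L/2$ before it loses $1$ with conditional probability at least $1/2$.
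\end{lemma}

\begin{proof}
We run stages $j=j_0,\dots,L-1$. Stage $j$ starts with $Y_j\ge k_j$. It succeeds when $Y_{j+1}\ge k_{j+1}$, and it fails if $k_j/4$ recoveries occur in it first.

During stage $j$ we have $Y_j\ge3k_j/4$. The nodes counted by $Y_j$ thus have at least $3d_jk_j/4$ children. Fewer than $2r$ of these children lie outside $U$, because the starting state was quiet. Fewer than $k_{j+1}\le d_jk_j/4$ of them are infected nodes of $U$. Moreover, $k_{j+1}\ge2k_j$ and \eqref{eq:k} give $d_jk_j\ge256r$. Hence $Y_{j+1}$ increases at rate at least $\kappa=d_jk_j/3$.

Let $J$ count the increases of $Y_{j+1}$ in the stage, and let $R$ count the recoveries in the stage. Put $\lambda=2r/\kappa\le1$. Then $\kappa(1-e^{-\lambda})\ge r$, so $2^Re^{-\lambda J}$ is a supermartingale. Also $J\le k_{j+1}+R\le2k_{j+1}$, so \eqref{eq:k} gives $\lambda J\le3k_j/32$. The stage therefore fails with probability at most
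\[
2^{-k_j/4}e^{3k_j/32}\le e^{-k_j/20}.
\]
Since $k_j\ge256\cdot2^{j-j_0}$, these probabilities sum to less than $1/2$.

Suppose that all stages succeed. At any time in stage $j$ there have been at least $k_j$ infections in total, and at most $\sum_{l\le j}k_l/4\le k_j/2$ recoveries. So $N$ never drops below its starting value. At the end it has gained at least $k_L-k_{L-1}/2\ge k_L/2$.
\end{proof}

\subsection{Proof of part (a)}

\noindent\textbf{Parameters.} The hypothesis and \eqref{eq:m} give $2^{14}a\le m\le\log n\le\Delta$. Hence $d\ge4096a$ and $h\ge13$. We take $j_0=1$. By induction,
\[
k_j/z\ge\min\{2^{2^{j-1}},d/4\}\qquad(1\le j\le g).
\]
Note also that $zd/4\ge\Delta$. We choose $g$ and $L$ according to two cases.
\begin{itemize}
\item If $h<\lceil h_*\rceil+1$, take $g=L=\lfloor h\rfloor$. Then $m\le3\min\{2^h,\log\Delta\}$ and $\log k_L\ge\min\{2^{h-2},\log\Delta\}$. Also $\nu\ge d^{h-1}\ge n^{3/4}$.
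\item Otherwise take $g=\lceil h_*\rceil+1$ and $L=g+\lfloor\frac13(h-g)\log\Delta\rfloor$. Then $2^{2^{g-1}}\ge\Delta$, so $k_g\ge zd/4$ and
\[
\log k_L\ge\tfrac13(3+h-g)\log\Delta-1\ge m/3-1 .
\]
Also $\nu\ge n^{6/7}/8\ge n^{3/4}$.
\end{itemize}
In both cases Lemma \ref{l:cascade} applies, $k_L\ge2^{m/12}$, and $\nu\le2(\Delta/2)^g\Delta^{h-g}\le n$. Furthermore, $g\le\log m+2$ by \eqref{eq:m}, and $8(L-g)\le3\log n\le3\Delta$. Since $\log m\ge14$, inequality \eqref{eq:W} gives $W\le(s+\log m)\Delta$.

\medskip\noindent\textbf{Starting a cascade.} Consider a balanced quiet state. A node whose state differs from that of its ancestor in level $1$ lies below an active edge that is not incident to a root. Each such edge has at most $\nu/d^2$ core nodes below it. So there are at most $2r\nu/d^2\le\nu/16$ such nodes. There are also at most $\nu/16$ roots. If fewer than $d/8$ nodes of level $1$ were infected, we would get $N<\nu/4$. Hence level $1$ contains at least $d/8$ infected nodes. By the same argument, it contains at least $d/8$ healthy nodes.

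Until the first recovery, if $i$ roots are healthy, one of them is infected at rate at least $id/8$. All roots are thus infected before the first recovery with probability at least
\[
\prod_{i=1}^s\frac{i}{i+8a}\ge\frac{s!}{(9a)^s}\ge\Big(\frac{s}{25a}\Big)^s .
\]
After that, and while $Y_1<2z=256a\le d/16$, the count $Y_1$ increases at rate at least $sd/16$. Each increase precedes the first recovery with probability at least $s/(s+16a)\ge s/(25a)$. Altogether, $Y_1$ reaches $2z$ before the first recovery with probability at least
\[
\Big(\frac{s}{25a}\Big)^{257a}\ge2^{-257m/4096}\ge2^{-m/15}.
\]

\medskip\noindent\textbf{Conclusion.} Let $M=\lfloor2^{m/12-1}\rfloor\le k_L/2$. By Lemma \ref{l:cascade}, $N$ gains $M$ before it loses $1$ with probability at least $2^{-m/15-1}\ge4/M$. We have $M\le n^{1/12}/2$, $r\le n^2$ and $\log n\ge2^{14}$. Lemma \ref{l:barrier} now gives
\[
\E[\tau]\ge n^{-2}\exp\big(n^{2/3}/2\big)\ge e^{\sqrt n}.
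\]
This proves part (a). \qed

\subsection{Proof of part (b)}

\noindent\textbf{Parameters.} Take $s=1$, $g=L=\lfloor h\rfloor$ and $a=\lceil4c_0\log n\rceil$, where $c_0$ is small and $n$ is large. The core is a complete $d$-ary tree of depth $L\ge\log n/\log\log n-1$. As before, $n^{3/4}\le\nu\le n$. Inequality \eqref{eq:W} gives $W\le h\Delta$. Also $c_0\Delta\log n\le r\le\log^2n$.

\medskip\noindent\textbf{Starting a cascade.} Consider a balanced quiet state and put $j_1=\lceil\log(32r)\rceil$. At least $32r$ subtrees hang from level $j_1$, so fewer than a sixteenth of them contain an active edge. The levels above them hold at most $\nu/16$ nodes. Since the state is balanced, one of these subtrees is entirely infected and another is entirely healthy. Their top nodes are at distance at most $2j_1$. So the top node of the healthy subtree is infected before the first recovery with probability at least $(1+r)^{-2j_1}$.

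Suppose that at least $2^i$ nodes at depth $i$ of this subtree are infected. While fewer than $2^{i+1}$ nodes at depth $i+1$ are infected, and no recovery has occurred, infections at depth $i+1$ have rate at least $(d-2)2^i\ge d\,2^{i-1}$. The number of infected nodes at that depth therefore reaches $2^{i+1}$ before any recovery with probability at least
\[
(1+2a/2^i)^{-2^{i+1}}\ge\exp\big(-\sqrt{8a2^i}\big),
\]
where we used $\ln(1+x)\le\sqrt x$. The product of these bounds over $0\le i<\lceil\log(2z)\rceil$ is $e^{-O(a)}$.

Put $j_0=j_1+\lceil\log(2z)\rceil=O(\log\log n)$. We have shown that $Y_{j_0}$ reaches $2z$ before the first recovery with probability at least
\[
\exp\big(-O(a)-O((\log\log n)^2)\big).
\]
This is at least $n^{-1/15}$ if $c_0$ is small enough and $n$ is large enough.

\medskip\noindent\textbf{Conclusion.} From level $j_0+\lceil\log d\rceil=O(\log\log n)$ onwards, the ratio $k_{j+1}/k_j$ equals $d/4\ge\Delta^{5/7}$. Hence $k_L\ge\sqrt n$ for large $n$. Let $M=\lfloor n^{1/12}/2\rfloor$. By Lemma \ref{l:cascade}, $N$ gains $M$ before it loses $1$ with probability at least $n^{-1/15}/2\ge4/M$. Lemma \ref{l:barrier} gives $\E[\tau]\ge e^{\sqrt n}$, as in part (a). \qed

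\end{document}
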